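# How Conditional Can Prediction-Powered Inference Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a black-box predictor can shorten confidence intervals for a conditional mean when coverage must not depend on its accuracy. The conditional mean lies in a ball of a Sobolev RKHS of order $m>d/2$, and pointwise coverage is required outside a set of target points of mass $\epsilon$. With $n$ labels there is a threshold at $\epsilon_*=n^{-d/(4m+d)}$. Below it, a perfect predictor and unlimited unlabeled covariates improve on labeled-only inference by at most a constant factor. Above it, a perfect predictor multiplies the effective number of labels by $\epsilon/\epsilon_*$. For a predictor with $L^q$ error $\delta$, we determine the optimal width for every $q\in[1,\infty]$. The bounds match up to constants for even $q$, up to constants along polynomial sequences for $q=\infty$, and up to logarithms otherwise. The optimal procedure needs neither $\delta$ nor unlabeled data. For $q=\infty$, the rate exponent has infinitely many phase transitions.

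## 1 Introduction

A pretrained model is most attractive where labels are hardest to find: for one patient profile, one age group, or one small region of the covariate space. These are also the places where the model is hardest to check. Suppose that we have $n$ labeled pairs $(X_i,Y_i)$, $N$ unlabeled covariates, and a machine-learning (ML) predictor $f$. We want intervals for $\theta_0(x)=\mathbb E[Y\mid X=x]$ that are valid for every $f$ and short when $f$ is accurate.

Sui, Zhou, Zhou and Dai (2026) propose prediction-powered conditional inference (PPCI) for this task, extending Angelopoulos et al. (2023) by RKHS localization. Their interval is asymptotically valid at each interior target point, and in experiments it is shorter than its labeled-only counterpart. Its order, however, does not involve the predictor. By their variance bounds, the width is of order $n^{-1/2}\lambda^{-d/(4m)}$, with regularization $\lambda=o(1/n)$, even when $f=\theta_0$. This suggests a question: *at how many target points must coverage be given up before a predictor improves the rate, and how accurate must the predictor then be?*

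We answer both parts. Require coverage outside a set of mass $\epsilon$, which may vanish with $n$, and put $\epsilon_*=n^{-d/(4m+d)}$. The optimal widths have the following orders.

| Exceptional mass | Labels only | Perfect but untrusted predictor |
|---|---|---|
| $\epsilon\le n^{-d/(2m)}$ | $n^{-1/2+d/(4m)}$ | the same |
| $n^{-d/(2m)}\le\epsilon\le\epsilon_*$ | $n^{-m/(2m+d)}\epsilon^{-d/(4m+2d)}$ | the same |
| $\epsilon\ge\epsilon_*$ | $n^{-m/(2m+d)}\epsilon^{-d/(4m+2d)}$ | $n^{-2m/(4m+d)}\epsilon^{-1/2}$ |

Our main theorem interpolates between the two columns as the prediction error grows. Estimating the mean squared error of $f$ is in general not enough to attain the optimum. Our procedure estimates high moments of the error at coarse resolutions and low moments at fine resolutions.

The two ends of the range of $\epsilon$ are essentially classical. At $\epsilon=0$, the absence of a gain is an instance of the nonadaptation results of Low (1997), Cai and Low (2004) and Armstrong and Kolesár (2018). At fixed $\epsilon$, the rate $n^{-2m/(4m+d)}$ is familiar from $L^2$ confidence balls (Robins and van der Vaart, 2006; see Aronow and Lopatto, 2026, for rough designs) and from bands with few noncovered points (Cai, Low and Ma, 2014). Our criterion is a uniform version of that of Hall and Horowitz (2013), who fix $\epsilon$. Barber et al. (2021) study a related relaxation for prediction sets. With black-box predictors, Zhou (2026) treats $L^2$ estimation and Kania et al. (2026) treat testing.

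Several of our tools are borrowed. Unbiased estimation of even norms and moment-matching priors come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Such priors are used for tolerant testing by Ingster (2001) and Kania et al. (2025). Carpentier (2013) constructs $L^p$ confidence sets, and Armstrong, Kolesár and Plagborg-Møller (2022) derive average coverage from moments of the bias. To our knowledge, the threshold $\epsilon_*$, the joint rate in $(n,\epsilon,\delta)$ and its infinitely many phases are new.

Section 2 formulates the problem and Section 3 gives the procedure. Section 4 states the guarantees, Section 5 draws their consequences, and Section 6 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Notations

Let $\mathcal X=[0,1]^d$, let $m>d/2$ be an integer, and put $r=m/d$. The norms $\|\cdot\|_q$ are taken with respect to Lebesgue measure. Let $\mathcal I_j$ be the partition of $\mathcal X$ into $M_j=2^{jd}$ dyadic cubes. Let $V_j$ consist of the functions that are polynomials of degree less than $m$ on each of these cubes, and let $\Pi_j$ be the $L^2$ projection onto $V_j$.

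The letters $p$ and $P$ denote even integers. Constants $c,C$ may depend on the model below, on $\alpha$ and $q$, and on any moment order under discussion. All statements are for sufficiently large $n$.

### 2.2 Conditional Inference Target

Let $\mathcal H$ be an RKHS that is norm-equivalent to $H^m(\mathcal X)$, with $\sup_xK(x,x)=\kappa^2$.

**Assumption 1.** For known constants $R,\sigma>0$ and $0<\rho_0\le1\le\rho_1$, the law $\rho$ of $(X,Y)$ satisfies $\|\theta_0\|_{\mathcal H}\le R$ and $\operatorname{Var}(Y\mid X)\le\sigma^2$, and the marginal $\rho_X$ has a density with values in $[\rho_0,\rho_1]$.

### 2.3 Prediction-Powered Framework

**Assumption 2.** We observe independent i.i.d. samples of size $n$ from $\rho$ and of size $N\ge0$ from $\rho_X$. The predictor $f$ is a fixed bounded measurable function that can be evaluated anywhere.

Neither $f$ nor the design density needs to be smooth. Fix $\alpha\in(0,1)$ and let $\epsilon\in[0,1/4]$. A procedure returns jointly measurable sets $\mathcal C(x)\subset\mathbb R$. It is **$\epsilon$-valid** if, for every $\rho$ in Assumption 1 and every $f$,
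$$\rho_X\big\{x:\ \mathbb P(\theta_0(x)\notin\mathcal C(x))>\alpha\big\}\le\epsilon. \tag{1}$$
Average coverage $1-\alpha$ in every subpopulation of mass at least $\epsilon$ implies (1). Conversely, it follows from (1) with $(\alpha/2,\alpha\epsilon/2)$ in place of $(\alpha,\epsilon)$.

For $q\in[1,\infty]$, the optimal width at prediction error $\delta$ is
$$W(\epsilon,\delta)=\inf_{\mathcal C\ \epsilon\text{-valid}}\ \ \sup_{(\rho,f):\,\|f-\theta_0\|_q\le\delta}\ \mathbb E\int\operatorname{Leb}\{\mathcal C(x)\}\,d\rho_X(x).$$
The bound $\delta$ is used to evaluate width. Coverage must hold without it.

The following scales recur throughout:
$$M_L=\Big(\frac{n}{\epsilon\vee n^{-1/(2r)}}\Big)^{1/(2r+1)},\qquad L=\sqrt{M_L/n},\qquad \epsilon_*=n^{-1/(4r+1)},$$
$$s(M)=\sqrt{M/n},\qquad A_0(M)=\epsilon^{-1/2}M^{-r},\qquad B_p(M)=s(M)\,(\epsilon^2M)^{-1/(2p)}.$$
Here $M$ is a number of cells, and plays the role of the effective dimension $D(\lambda)$ in PPCI. The quantity $L$ is the labeled-only width in the table.

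## 3 Conditional Inference with a Certified Predictor

### 3.1 Algorithm

The procedure computes an upper confidence bound for a high quantile of the prediction error. It uses this bound whenever the result is shorter than a local interval. The constants $C_0,C_1,C_2,\kappa_p$ are fixed in Appendix A.

> **Algorithm 1.** *Input:* the labeled data, $f$, $q$, $\alpha$ and $\epsilon$.
>
> **Step 1.** Form independent replicates of the residual function and the local interval (2). If $\epsilon\le\epsilon_*$, return (2).
>
> **Step 2.** Screen out cubes with large residuals, and compute the moment bounds (3) at every resolution.
>
> **Step 3.** Combine these bounds into the interval (4). Return the shorter of (2) and (4).

### 3.2 Localization

Let $\tilde f$ minimize $\|f-h\|_q$ over $\|h\|_{\mathcal H}\le R$. A minimizer exists because this ball is compact in the supremum norm.

Choose a unisolvent set for polynomials of degree less than $m$ in the interior of the unit cube. By continuity, its points lie in disjoint boxes of a common volume $v_0$ such that interpolation through any one point per box is uniquely solvable, with uniformly bounded Lagrange polynomials. Let $J$ be the least level with $M_J\ge n^{1/(2r)}$. Place a scaled copy of the boxes in each cube of $\mathcal I_J$, and put $\nu=\lfloor\rho_0v_0n/(4M_J)\rfloor$.

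Let $\mathscr E$ be the event that every box contains at least $2\nu$ labeled points. Outside $\mathscr E$, return $[-\kappa R,\kappa R]$. On $\mathscr E$, for $i\le2\nu$, let $Z_i\in V_J$ interpolate the residuals $Y-\tilde f(X)$ at the $i$th point of each box.

With $j_L$ the largest level such that $M_{j_L}\le M_L$, the local interval is
$$\tilde f(x)+\frac1\nu\sum_{i\le\nu}\Pi_{j_L}Z_i(x)\ \pm\ C_1L. \tag{2}$$

### 3.3 Moments of the Prediction Error

Divide $Z_{\nu+1},\dots,Z_{2\nu}$ into $\lceil32\log n\rceil$ equal groups, discarding any remainder. Put $\tau_j=C_2s(M_j)\sqrt{\log n}$. Flag a cube $I\in\mathcal I_j$ if, for more than half of the groups, $\Pi_j$ applied to the group mean has supremum norm above $2\tau_j$ on $I$. Let $F_j$ be the union of the flagged cubes if its volume is at most $\epsilon/(4\rho_1)$, and let $F_j=\emptyset$ otherwise.

Define the coarse and detail operators
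$$H_j=1_{F_j^c}\Pi_j\quad(j\le J),\qquad \Lambda_j=\Pi_{j+1}-\Pi_j\quad(j<J).$$
For $\Lambda\in\{H_j,\Lambda_j\}$ and $2\le p\le\nu$, set
$$U_p(\Lambda)=\binom\nu p^{-1}\sum_{i_1<\dots<i_p\le\nu}\int\prod_{l=1}^p\Lambda Z_{i_l}(x)\,dx,\qquad \hat v_p(\Lambda)=|U_p(\Lambda)/\epsilon|^{1/p},$$
$$\hat u(\Lambda)=\min_{2\le p\le\nu}\big\{\hat v_p(\Lambda)+\gamma p\kappa_pB_p(M_j)\big\},\qquad\gamma=\sqrt{6/\alpha}. \tag{3}$$
For detail operators, replace $\hat u(\Lambda_j)$ by its minimum with $C_0A_0(M_j)$.

### 3.4 Confidence Interval

Put
$$\hat S=\min_{0\le j\le J}\Big\{\hat u(H_j)^{2/3}+\sum_{i=j}^{J-1}\hat u(\Lambda_i)^{2/3}\Big\}.$$
The certified interval is
$$\tilde f(x)\pm\hat t,\qquad \hat t=2\sqrt{\rho_1}\,\big\{8\hat S^{3/2}+C_0A_0(M_J)\big\}. \tag{4}$$
The power $2/3$ comes from dividing the exceptional mass among the resolutions.

## 4 Theoretical Guarantees

Assumptions 1 and 2 are in force throughout, and all bounds are uniform in $N\ge0$.

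### 4.1 Coverage and the Threshold

**Proposition 1.** *Algorithm 1 is $\epsilon$-valid. So is the labeled-only interval obtained by taking $\tilde f=0$ in (2).*

**Theorem 1.** *Let $q\in[1,\infty]$. If $\epsilon\le\epsilon_*$, then $W(\epsilon,\delta)\asymp L$ for all $\delta\ge0$. If $\epsilon>\epsilon_*$, then*
$$W(\epsilon,0)\asymp\epsilon^{-1/2}n^{-2m/(4m+d)}=L\,(\epsilon_*/\epsilon)^{m/(2m+d)}.$$
*The constants do not depend on $\epsilon$ or $\delta$.*

Thus, above the threshold, a perfect predictor gives the width that labeled-only inference would reach with $n\epsilon/\epsilon_*$ labels.

The threshold can be read off from the scales. At resolution $M$, the RKHS ball allows errors of height $A_0(M)$ in $\epsilon M$ cells, while the noise level in one cell is $s(M)$. The two agree at $M=M_L$. Pooling across cells detects errors below the noise level only when more than $\sqrt M$ cells are affected, as in sparse signal detection (Baraud, 2002). The inequality $\epsilon M_L>\sqrt{M_L}$ is exactly $\epsilon>\epsilon_*$.

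### 4.2 Optimal Width for an Imperfect Predictor

Let $\epsilon>\epsilon_*$, and put
$$\Delta=\delta\epsilon^{-1/q},\qquad G=\epsilon^2M_L>1.$$
If $\delta$ could be trusted, Markov's inequality would justify the interval $f(x)\pm C\Delta$.

Set $\vartheta_0=1$, and $\vartheta_p=(1/p-1/q)/(1/2-1/q)$ for $2\le p<q$. For $0\le p<q$, with $0^0=1$, define
$$T_p=L\Big\{(\Delta/L)^{(p+1)(1-\vartheta_p)}\,G^{-r\vartheta_p}\Big\}^{1/\{p+1+2r\vartheta_p(p+2)\}}. \tag{5}$$
In particular, $T_0$ is the perfect-predictor width of Theorem 1.

Let $\bar q$ be the least even integer that is at least $q$, with $\bar q=\infty$ if $q=\infty$. For $2\le P\le q$, put $\Gamma_P=\delta\epsilon^{-1/P}$. If $\bar q>q$, write $\beta=q/\bar q$ and $\vartheta=\vartheta_{\bar q-2}$, and also put
$$\Gamma_{\bar q}=L(\Delta/L)^\chi,\qquad \chi=\frac{2r\vartheta\beta+(1-\vartheta)(1-\beta)}{2r\vartheta+1-\beta}\in(0,1).$$
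Finally, let
$$\Psi_P=\max\{T_0,T_2,\dots,T_{P-2},\Gamma_P\},\qquad \Psi=L\wedge\inf_{2\le P\le\bar q}\Psi_P .$$

**Theorem 2.** *Let $\epsilon_*<\epsilon\le1/4$ and $\delta\ge0$.*

*(i) If $q$ is an even integer, then $W(\epsilon,\delta)\asymp\Psi$, uniformly in $(\epsilon,\delta)$.*

*(ii) If $q=\infty$, $\epsilon=n^{-a}$ and $\delta=n^{-b}$ with fixed $a,b>0$, then $W(\epsilon,\delta)\asymp\Psi$, with constants depending on $(a,b)$.*

*(iii) For every other $q\ge1$, $\ \Psi/\log^2n\lesssim W(\epsilon,\delta)\lesssim\Psi\sqrt{\log n}$, uniformly in $(\epsilon,\delta)$.*

*Algorithm 1 attains the upper bounds in Theorems 1 and 2. The lower bounds hold already for Gaussian noise, a known uniform design, and any fixed $f$ with $\|f\|_{\mathcal H}\le R/2$.*

Two comments help in reading the theorem. First, each term is the height at which two curves cross. Define
$$A_p(M)=\Delta^{1-\vartheta_p}A_0(M)^{\vartheta_p},\qquad\text{and, if }\bar q>q,\qquad B^\sharp(M)=\Delta^\beta s(M)^{1-\beta}.$$
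Since $A_0(M_L)=s(M_L)=L$, eliminating $M/M_L$ shows that, for $\delta>0$,
$$A_p\text{ meets }B_{p+2}\text{ at height }T_p,\qquad A_{\bar q-2}\text{ meets }B^\sharp\text{ at height }\Gamma_{\bar q}. \tag{6}$$
The $A$ curves decrease in $M$ and the $B$ curves increase. Consider errors of height $t$ on mass $\epsilon$. If $t\le A_p(M)\wedge\Gamma_p$, the errors of an accurate predictor can reproduce their moments up to order $p$ within the RKHS ball. If also $t\le B_{p+2}(M)$, noise hides the next even moment.

Second, the critical resolution and moment order both depend on the unknown $\delta$. Algorithm 1 searches over them, and in cases (i) and (ii) it pays no logarithmic factor for the search.

## 5 Practical Implications

### 5.1 The Role of the ML Predictor

Let $\epsilon=n^{-a}$ and $\delta=n^{-b}$ with $a,b>0$. Write $L=n^{-\ell(a)}$ and $W=n^{-e(a,b)+o(1)}$.

**Corollary 1.** *For every $q\in[1,\infty]$, we have $e(a,b)>\ell(a)$ if and only if*
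$$a<\frac d{4m+d}\qquad\text{and}\qquad b-\frac aq>\ell(a).$$

Above the threshold, an untrusted predictor therefore helps exactly when the trusted interval $f(x)\pm C\Delta$ would help. The size of the gain is more intricate.

**Corollary 2.** *Let $q=\infty$ and $0<a<d/(4m+d)$. For $b>\ell(a)$, we have $\ell(a)<e(a,b)<b$. On this range, $b\mapsto e(a,b)$ is piecewise affine with infinitely many pieces, which accumulate at $b=\ell(a)$.*

For example, take $m=d$, $q=\infty$ and $\epsilon=n^{-1/10}$. Coverage at every point would force the exponent $1/4$. Theorem 2 gives the following.

| Range of $b$ | Exponent of the optimal width |
|---|---|
| $b\le19/60$ | $19/60$, as with labels only |
| $19/60<b<7/20$ | infinitely many affine pieces |
| $7/20\le b\le21/55$ | $73/220$ |
| $21/55\le b\le2/5$ | $b-1/20$ |
| $b\ge2/5$ | $7/20$ |

At $b=7/20$, a second-moment bound gives width $\delta\epsilon^{-1/2}=n^{-3/10}$, which is worse than ignoring the predictor. The whole gain there comes from higher moments.

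### 5.2 The Role of Unlabeled Data

The lower bounds allow $\rho_X$ to be known, and Algorithm 1 uses no unlabeled covariates. When $f$ can be evaluated freely, such covariates therefore do not change these rates. The limiting resource is the labels needed to check $f$. For subpopulations of mass $\epsilon$, no predictor gains more than a constant factor until $n$ exceeds $\epsilon^{-(4m+d)/d}$.

## 6 Conclusion

Predictions can improve the rate of conditional inference for subpopulations down to mass $n^{-d/(4m+d)}$, and no further. This is consistent with the constant-factor gains reported for PPCI.

Our procedure is designed to establish rates. Its constants are conservative, and it uses the model constants in Assumption 1. Three problems remain open: the exact logarithms in Theorem 2(iii), constants uniform in $(a,b)$ in Theorem 2(ii), and the extension to general estimating functions.

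## Appendix A. Proofs of Coverage and Upper Bounds

Each box has expected count at least $4\nu$, and $\nu\asymp n^{1-1/(2r)}$. Chernoff's bound gives $\mathbb P(\mathscr E^c)\le n^{-2}$. On $\mathscr E^c$ the output covers and has bounded length, and all our rates are at least $n^{-1/2}$. We may therefore condition on $\mathscr E$ throughout.

Given the assignment of observations to boxes, the selected observations are independent, each with law $\rho$ conditioned on its box. Hence the restrictions $Z_i|_I$, for $i\le2\nu$ and $I\in\mathcal I_J$, are independent, with laws that do not depend on $i$. Write
$$g=\theta_0-\tilde f,\qquad\bar g=\mathbb EZ_1,\qquad v_p(\Lambda)=\epsilon^{-1/p}\|\Lambda\bar g\|_p.$$

### A.1 Technical Lemmas

We use three standard facts (Brenner and Scott, 2008, Chapter 4).

- The kernel of $\Pi_j$ is bounded by $CM_j$ and vanishes unless both arguments lie in one cube. Thus $\Pi_j$ is uniformly bounded on every $L^q$.
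- For $h\in V_{j+1}$, $I\in\mathcal I_j$ and $q\ge1$, the inverse inequality $\|h\|_{L^\infty(I)}\le CM_j^{1/q}\|h\|_{L^q(I)}$ holds.
- The error $e_I$ of best uniform approximation of $g$ on $I\in\mathcal I_j$ by polynomials of degree less than $m$ satisfies $e_I\le CM_j^{1/2-r}|g|_{H^m(I)}$.

**Lemma 1.** *There is a constant $C_0$ such that, at every level,*

*(a) $\|g-\Pi_j\bar g\|_2\vee\|\Lambda_j\bar g\|_2\le C_0M_j^{-r}$ and $\|g-\Pi_j\bar g\|_\infty\le C_0M_j^{1/2-r}$;*

*(b) $\|\Pi_j\bar g\|_q\le C\|f-\theta_0\|_q$;*

*(c) $\operatorname{Var}\{\Pi_jZ_1(x)\}\le C\nu\,s(M_j)^2$ for every $x$.*

*Proof.* (a) Interpolation reproduces polynomials and has bounded Lagrange polynomials, so $\|g-\bar g\|_{L^\infty(I)}\le Ce_I$ for $I\in\mathcal I_J$. Likewise, $\|g-\Pi_jg\|_{L^\infty(I)}\le Ce_I$ for $I\in\mathcal I_j$. Now write $g-\Pi_j\bar g=(g-\Pi_jg)+\Pi_j(g-\bar g)$, sum or maximize over cubes, and use $\|g\|_{\mathcal H}\le2R$. The bound for $\Lambda_j\bar g$ follows by subtraction.

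(b) On $I\in\mathcal I_J$, the conditional density in each box is at most $CM_J$, so $\|\bar g\|_{L^\infty(I)}\le CM_J\int_I|g|$. Jensen's inequality gives $\|\bar g\|_q\le C\|g\|_q$. The choice of $\tilde f$ gives $\|g\|_q\le2\|f-\theta_0\|_q$.

(c) We have $\mathbb E\|Z_1\|^2_{L^\infty(I)}\le C$ for $I\in\mathcal I_J$. Thus $\Pi_jZ_1(x)$ is a sum of $M_J/M_j$ independent terms, each with second moment at most $C(M_j/M_J)^2$. Finally, $\nu\asymp n/M_J$. ∎

**Lemma 2.** *There are constants $\kappa_p$ such that, for $\Lambda\in\{H_j,\Lambda_j\}$ and conditionally on the screening sample,*
$$\mathbb E\{\hat v_p(\Lambda)-v_p(\Lambda)\}^2\le\kappa_p^2B_p(M_j)^2.$$

*Proof.* Put $h=\Lambda\bar g$, $y=\|h\|_p$, $s=s(M_j)$ and $\varsigma=sM_j^{-1/(2p)}$. Write $U_p=\int U(x)\,dx$. Then $\mathbb EU(x)=h(x)^p$, so $\mathbb EU_p=y^p$. Hoeffding's decomposition and Lemma 1(c) give
$$\operatorname{Var}U(x)=\sum_{l=1}^p\binom pl^2\binom\nu l^{-1}h(x)^{2(p-l)}\{\operatorname{Var}\Lambda Z_1(x)\}^l\le C\{s^2h(x)^{2p-2}+s^{2p}\}.$$
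The integrals of $U$ over different cubes of $\mathcal I_j$ are independent. By Cauchy–Schwarz and the inverse inequality,
$$\operatorname{Var}U_p\le M_j^{-1}\int\operatorname{Var}U(x)\,dx\le C\{s^2M_j^{-2/p}y^{2p-2}+s^{2p}/M_j\}\le C\{\varsigma^2y^{2p-2}+\varsigma^{2p}\}.$$
The difference $\big||U_p|^{1/p}-y\big|$ is bounded both by $|U_p-y^p|/y^{p-1}$ and by $|U_p-y^p|^{1/p}$. Use the first bound if $y\ge\varsigma$, and the second with Jensen's inequality otherwise. In either case the mean square is at most $C\varsigma^2$. Since $\epsilon^{-1/p}\varsigma=B_p(M_j)$, the claim follows. ∎

**Lemma 3.** *Suppose that $\bar q>q$ and $\|f-\theta_0\|_q\le\delta$. For a suitable $C_2$, with probability at least $1-n^{-2}$, every level $j$ with $\Delta\le2^{d/2}s(M_j)$ satisfies*
$$v_{\bar q}(H_j)\le C\sqrt{\log n}\,B^\sharp(M_j).$$

*Proof.* By Lemma 1(c), the inverse inequality and Markov's inequality, we can choose $C_2$ so that a projected group mean differs from $\Pi_j\bar g$ by more than $\tau_j$ somewhere on a given cube with probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of the groups with probability at most $n^{-4}$. There are at most $n$ cubes over all levels.

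Outside these events, $\|\Pi_j\bar g\|_{L^\infty(I)}$ exceeds $\tau_j$ on flagged cubes and is at most $3\tau_j$ on the others. By Lemma 1(b) and the inverse inequality, the flagged volume is at most
$$C(\delta/\tau_j)^q=C\epsilon(\Delta/\tau_j)^q\le C\epsilon(\log n)^{-q/2}\le\epsilon/(4\rho_1).$$
So $F_j$ contains all flagged cubes, and $v_{\bar q}(H_j)\le\epsilon^{-1/\bar q}(3\tau_j)^{1-\beta}(C\delta)^\beta$. This is the stated bound. ∎

### A.2 Proof of Proposition 1

*Step 1: the local interval.* The center of (2) has variance at most $CL^2$ and bias $\Pi_{j_L}\bar g-g$. If $\epsilon\ge n^{-1/(2r)}$, Lemma 1(a) and Markov's inequality bound the bias by $CL$ outside a deterministic set of $\rho_X$-mass $\epsilon/4$. Otherwise, the supremum bound in Lemma 1(a) gives this everywhere.

By Chebyshev's inequality, we can choose $C_1$ so that (2) misses with probability at most $\alpha/2$ outside that set. The argument applies equally to $\tilde f=0$. It remains to treat (4) when $\epsilon>\epsilon_*$.

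*Step 2: a quantile bound.* Condition on the screening sample. Put $u(\Lambda)=\min_{2\le p\le\nu}v_p(\Lambda)$, and define $S$ like $\hat S$ with $u$ in place of $\hat u$. For $z\ge1$, Markov's inequality at the minimizing order gives
$$\operatorname{Leb}\{|\Lambda\bar g|>z\,u(\Lambda)\}\le\epsilon z^{-2}. \tag{7}$$
Let $j$ attain $S$. Outside $F_j$ we have $\bar g=H_j\bar g+\sum_{i=j}^{J-1}\Lambda_i\bar g$. Terms with $u(\Lambda)=0$ vanish. To each other term apply (7) with $z=2\sqrt{\rho_1S}\,u(\Lambda)^{-1/3}$. The thresholds sum to $2\sqrt{\rho_1}S^{3/2}$, and the exceptional volumes sum to at most $\epsilon/(4\rho_1)$.

The sets $F_j$ and $\{|g-\bar g|>2\sqrt{\rho_1}C_0A_0(M_J)\}$ also have volume at most $\epsilon/(4\rho_1)$ each. Let $t^*$ be the least $t\ge0$ with $\rho_X\{|g|>t\}\le3\epsilon/4$, which is deterministic. We have shown that
$$t^*\le2\sqrt{\rho_1}\{S^{3/2}+C_0A_0(M_J)\}.$$
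It suffices to prove $\mathbb P(\hat S<S/4)\le\alpha/2$. Then $\hat t\ge t^*$ with probability at least $1-\alpha/2$, and a union bound with Step 1 gives (1). We may assume $S>0$.

*Step 3: starting levels dominated by details.* The cap $C_0A_0(M_i)$ is at least $u(\Lambda_i)$, by Lemma 1(a). Lemma 2 therefore gives
$$\mathbb P\{\hat u(\Lambda_i)<u(\Lambda_i)\}\le\sum_{p\ge2}(\gamma p)^{-2}\le\gamma^{-2}/2.$$
Put $\Sigma_j=\sum_{i=j}^{J-1}u(\Lambda_i)^{2/3}$, and let $j_*$ be the largest $j$ with $\Sigma_j>S/2$. If there is none, set $j_*=-1$ and skip this step.

By Markov's inequality, the underestimated terms contribute at most half of $\Sigma_{j_*}$, except with probability $\gamma^{-2}$. In that case, every candidate $j\le j_*$ in the definition of $\hat S$ has value at least $S/4$.

*Step 4: the remaining starting levels.* For $j>j_*$ and every $p$, we have $v_p(H_j)\ge y:=(S/2)^{3/2}$. If $\hat u(H_j)<y/2$, then some $p$ satisfies both
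$$\gamma p\kappa_pB_p(M_j)<y/2\qquad\text{and}\qquad|\hat v_p(H_j)-v_p(H_j)|>y/2.$$
The second event has probability at most $\{2\kappa_pB_p(M_j)/y\}^2$. This bound grows by a factor of at least $\sqrt2$ per level, and it is below $(\gamma p)^{-2}$ whenever the first condition holds. Summing over $j$ and $p$ gives at most
$$(1-2^{-1/2})^{-1}\sum_{p\ge2}(\gamma p)^{-2}\le2\gamma^{-2}.$$
Since $(y/2)^{2/3}>S/4$, Steps 3 and 4 yield $\mathbb P(\hat S<S/4)\le3\gamma^{-2}=\alpha/2$. ∎

### A.3 Upper Bounds in Theorems 1 and 2

The width on $\mathscr E$ never exceeds $2C_1L$. So let $\epsilon>\epsilon_*$, fix $P\le\bar q$, and suppose that $t:=\Psi_P<L$. Then $\Delta\le\Gamma_P\le t$. We bound $\mathbb E\hat t$ conditionally on the screening sample. The exceptional event of Lemma 3 adds at most $Cn^{-2}$ to the expected width.

*Step 1: critical resolutions.* Put $m_0=\infty$. For $2\le p\le P$, let $m_p$ solve $B_p(m_p)=t$. If $P>q$, define $m_P$ instead by $(B_P\vee B^\sharp)(m_P)=t$. Observe that
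$$B_p(\epsilon^{-2})=s(\epsilon^{-2})=LG^{-1/2}\le T_0. \tag{8}$$
Together with $\Delta\le t$, this shows that $m_p\ge\epsilon^{-2}$. By (6) and the definition of $\Psi_P$,
$$A_p(m_{p+2})\le t\qquad(0\le p\le P-2). \tag{9}$$

*Step 2: the coarse term.* Let $j\le J$ be the largest level with $M_j\le m_P$, and use order $P$ in (3). If $P\le q$, Lemma 1(b) gives $v_P(H_j)\le C\Gamma_P$. Hence $\mathbb E\hat u(H_j)\le Ct$ by Lemma 2.

If $P>q$, then $s(m_P)\ge t$, because $B_P(m_P)\le s(m_P)$ and $B^\sharp$ is a geometric mean of $s$ and $\Delta\le t$. Also $s(M_J)\ge L>t$. So Lemma 3 applies at level $j$, and
$$\mathbb E\hat u(H_j)\le Ct+C\sqrt{\log n}\,B^\sharp(M_j)\le Ct\sqrt{\log n}.$$
The logarithm is absent if $\delta=0$, since then $B^\sharp=0$.

*Step 3: the detail terms.* For $j\le i<J$, let $p\le P$ be the largest order with $M_{i+1}\le m_p$. Then $p\le P-2$ and $M_{i+1}>m_{p+2}$.

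If $p\ge2$, interpolation between the $L^2$ and $L^q$ bounds of Lemma 1 gives $v_p(\Lambda_i)\le CA_p(M_i)$, and we use order $p$ in (3). If $p=0$, we use the cap. In both cases, (9) gives
$$\mathbb E\hat u(\Lambda_i)\le Ct\big\{(m_{p+2}/M_{i+1})^{r\vartheta_p}+(M_{i+1}/m_p)^{1/4}\big\}.$$
Both ratios are at most one and are geometric in $i$ for fixed $p$. Therefore $\sum_i\{\mathbb E\hat u(\Lambda_i)\}^{2/3}\le Ct^{2/3}$.

*Step 4: conclusion.* Minkowski's inequality in $L^{3/2}$ gives
$$\big(\mathbb E\hat S^{3/2}\big)^{2/3}\le\{\mathbb E\hat u(H_j)\}^{2/3}+\sum_{i=j}^{J-1}\{\mathbb E\hat u(\Lambda_i)\}^{2/3}.$$
Also $A_0(M_J)\le(n\epsilon)^{-1/2}\le T_0$. Hence $\mathbb E\hat t\le C\Psi_P$, with an extra factor $\sqrt{\log n}$ only when $P>q$ and $\delta>0$. For finite $q$ there are finitely many choices of $P$. For $\delta=0$ we take $P=2$, where $\Psi_2=T_0$.

It remains to consider $q=\infty$. If $\delta\ge L$, then $\Psi=L$. If $0<\delta<L$, then (5) shows that $T_p/\delta$ is a positive power of $(L/\delta)^{p+1+2r(p+2)}G^{-r}$. Thus $T_{p_0}>\delta$ for some $p_0$, and then $T_{p_0}>\Gamma_{P_0}$ for some $P_0>p_0$. Consequently,
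$$\Psi_P\text{ is nondecreasing for }P\ge P_0. \tag{10}$$
In Theorem 2(ii), all these quantities are fixed powers of $n$, so $P_0$ depends only on $(a,b)$. ∎

## Appendix B. Proofs of Lower Bounds

Let $\mathsf U_t$ be the uniform law on $[-t,t]$, and let $\mathsf U_0$ be the point mass at zero.

### B.1 Reduction to Moment Matching

**Lemma 4.** *Let $1/\epsilon\le M\le n^{1/(2r)}$, $s=s(M)$ and $0<t\le s\wedge A_0(M)$. Let $\xi$ be a symmetric signed measure on $[-s,s]$ with $\xi(\mathbb R)=2\epsilon$ and $|\xi|(\mathbb R)\le1$. Suppose that*
$$\int z^2\,d|\xi|\le C_*M^{-2r},\qquad\|z\|_{L^q(|\xi|)}\le C_*\delta, \tag{11}$$
$$M\sum_{l\ge1}\frac1{l!}\Big\{\int(z/s)^l\,d(2\epsilon\mathsf U_t-\xi)\Big\}^2\le C_*. \tag{12}$$
*Then $W(\epsilon,\delta)\ge ct$, where $c>0$ may also depend on $C_*$.*

*Proof. Step 1: the priors.* Round $M$ up to some $M_j$, which changes only the constants. Fix $f$ with $\|f\|_{\mathcal H}\le R/2$, a uniform design, and $N(0,\sigma^2)$ noise. Take $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on a set of volume $3/4$. Let $\psi_I$ be its rescaling to $I\in\mathcal I_j$, and let $\Omega$ be the union of the rescaled plateaus. For a small constant $c_0$, put
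$$\theta_z=f+c_0\sum_Iz_I\psi_I,\qquad\text{so that}\qquad\|\theta_z-f\|_{\mathcal H}^2\le Cc_0^2M^{2r-1}\sum_Iz_I^2 .$$
Define the probability measures
$$\pi_0=\xi^++\{1-\xi^+(\mathbb R)\}\mathsf U_0,\qquad \pi_1=\pi_0-\xi+2\epsilon\mathsf U_t\ \ge\ 2\epsilon\mathsf U_t.$$
Under $\mathbb P_0$, the $z_I$ are i.i.d. from $\pi_0$. Under $\mathbb P_{I,y}$, for $|y|\le t$, we set $z_I=y$ and draw the other coordinates independently from $\pi_1$. The data are then generated from $\theta_z$.

Let $\eta=(1-\alpha)/24$. Since $t^2/M\le\epsilon t^2\le CM^{-2r}$, condition (11) and Markov's inequality give the following for small $c_0$.

- Under each $\mathbb P_{I,y}$, we have $\|\theta_z\|_{\mathcal H}\le R$ with probability at least $1-\eta$.
- Under $\mathbb P_0$, the event $\mathscr G=\{\|\theta_z\|_{\mathcal H}\le R,\ \|\theta_z-f\|_q\le\delta\}$ has probability at least $1-\eta$.

*Step 2: the data laws are close.* With probability tending to one, each cube contains at most $2n/M$ labeled covariates. Given such a design, the responses in $I$ form a Gaussian shift experiment in $z_I$ with information at most $\mu^2$, where $\mu=\sqrt2c_0/(\sigma s)$. They can therefore be generated from one $N(\mu z_I,1)$ observation. The unlabeled sample is independent of $z$.

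Take $c_0$ small enough that $\mu s\le1$. Let $\phi_0$ and $\phi_1$ be the densities of this observation under $\pi_0$ and $\pi_1$, and let $\phi$ be the standard normal density. Symmetry of $\pi_0$ and Jensen's inequality give $\phi_0\ge e^{-1/2}\phi$. Expanding $\int\phi(x-u)\phi(x-u')/\phi(x)\,dx=e^{uu'}$ in a power series and using (12),
$$\chi^2(\phi_1,\phi_0)\le e^{1/2}\sum_{l\ge1}\frac1{l!}\Big\{\int(\mu z)^l\,d(\pi_1-\pi_0)\Big\}^2\le\frac{Cc_0^2}M.$$
By tensorization, the $M-1$ coordinates other than $I$ contribute at most $Cc_0$ in total variation. Coordinate $I$ also contributes at most $Cc_0$, since all its possible means lie in $[-\mu s,\mu s]$. For small $c_0$ and large $n$, the data laws under $\mathbb P_{I,y}$ and $\mathbb P_0$ are thus within $\eta$ in total variation.

*Step 3: from coverage to length.* Generate $z\sim\pi_1^{\otimes M}$ by marking each cube independently with probability $2\epsilon$. Marked coordinates are drawn from $\mathsf U_t$, and the others from the normalized remainder of $\pi_1$. Let $\Omega'$ be the marked part of $\Omega$. For an $\epsilon$-valid procedure,
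$$\int_{\Omega'}\mathbb P\{\theta_z(x)\in\mathcal C(x)\mid z\}\,dx\ge(1-\alpha)\big[1\{\|\theta_z\|_{\mathcal H}\le R\}\operatorname{Leb}(\Omega')-\epsilon\big].$$
Take expectations and divide by $2\epsilon$. With $I(x)$ the cube containing $x$,
$$\int_\Omega\int\mathbb P_{I(x),y}\{f(x)+c_0y\in\mathcal C(x)\}\,\mathsf U_t(dy)\,dx\ge(1-\alpha)\big\{\tfrac34(1-\eta)-\tfrac12\big\}\ge5\eta.$$
Replacing $\mathbb P_{I(x),y}$ by $\mathbb P_0$ and intersecting with $\mathscr G$ costs at most $2\eta$. Integrating over $y$, as in Pratt (1961), then gives
$$\mathbb E_0\Big[1_{\mathscr G}\int\operatorname{Leb}\{\mathcal C(x)\}\,dx\Big]\ge6\eta c_0t.$$
Every $\theta_z$ with $z\in\mathscr G$ is admissible in the supremum defining $W$. ∎

### B.2 Lower Bounds in Theorems 1 and 2

Since $W$ is nonincreasing in $\epsilon$, we may assume $\epsilon\ge n^{-1/(2r)}$. Then $1/\epsilon\le M_L\le n^{1/(2r)}$.

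*Step 1: a perfect predictor.* Take $\xi=2\epsilon\mathsf U_0$. Condition (11) holds even for $\delta=0$, and the left side of (12) is at most $CM\epsilon^2(t/s)^4$.

If $\epsilon\le\epsilon_*$, choose $M=M_L$ and $t=L$, and note that $\epsilon^2M_L\le1$. If $\epsilon>\epsilon_*$, choose $M=\epsilon_*^{-2}$ and $t=T_0=A_0(M)=B_2(M)\le s(M)$. Lemma 4 applies in both cases, which completes the proof of Theorem 1.

From now on, let $\epsilon>\epsilon_*$. The choice $M=M_L$, $t=L\wedge\Delta$ and $\xi=2\epsilon\mathsf U_t$ shows in addition that
$$W(\epsilon,\delta)\ge c\,\{T_0\vee(L\wedge\Delta)\}. \tag{13}$$

*Step 2: choice of order and resolution.* Put $t=\Psi$. By (13), we may assume $t>T_0\vee\Delta$, which implies $\delta>0$. Let $P\ge2$ be the least even integer with $\delta\epsilon^{-1/P}<t$. Then $P\le\bar q$, and in Theorem 2(ii) it depends only on $(a,b)$. Since $t\le\Psi_P$, one of two cases holds.

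- **Case A:** $t\le T_p$ for some $2\le p\le P-2$. Let $M$ solve $B_{p+2}(M)=t$.
- **Case B:** $P=\bar q>q$ and $t\le\Gamma_{\bar q}$. Put $p=P-2$, and let $M$ solve $B^\sharp(M)=t$.

In both cases $t\le s:=s(M)$. In Case A this holds because (8) gives $M\ge\epsilon^{-2}$. In Case B it follows from $t>\Delta$.

By (6), $t\le A_p(M)$. As $t>\Delta$, this gives $t\le A_0(M)$. Now $T_0<s\wedge A_0(M)$ and (8) imply $\epsilon^{-2}\le M\le\epsilon_*^{-2}$, so $M$ lies in the range allowed by Lemma 4. Finally, $t\le\delta\epsilon^{-1/p}$ if $p\ge2$, by minimality of $P$.

*Step 3: matching moments up to order $p+1$.* Let $0<t'\le c_1t$ for a small constant $c_1$. We construct a symmetric signed measure $\omega$ on $[-t',t']$ such that $2\epsilon\omega$ satisfies (11), has total variation at most $1/2$, and
$$\int z^l\,d(\mathsf U_{t'}-\omega)=0\quad(0\le l\le p+1),\qquad\Big|\int z^l\,d(\mathsf U_{t'}-\omega)\Big|\le Ct'^{\,l}\quad(l\ge p+2). \tag{14}$$
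Here $C$ does not depend on $l$ or $c_1$. For $p=0$, take $\omega=\mathsf U_0$.

For $p\ge2$, define $w$ and $h$ by
$$w^{1/p-1/q}=\epsilon^{1/p}t/\delta,\qquad h=\delta w^{-1/q}.$$
Since $\Delta<t\le\delta\epsilon^{-1/p}$, we have $\epsilon\le w\le1$. Moreover $wh^p=\epsilon t^p$, and $t\le A_p(M)$ gives
$$(w^{1/2}h)^{\vartheta_p}\delta^{1-\vartheta_p}=w^{1/p}h=\epsilon^{1/p}t\le M^{-r\vartheta_p}\delta^{1-\vartheta_p}.$$
Hence $wh^2\le M^{-2r}$.

Put $h'=h\wedge t'$, and take $p+1$ equally spaced nodes from $-h'$ to $h'$. Let $\omega$ assign to each node the integral of its Lagrange polynomial against $\mathsf U_{t'}$. Then $\omega$ is symmetric, matches the moments of $\mathsf U_{t'}$ up to order $p$, and satisfies $|\omega|(\mathbb R)\le K_p(t'/h')^p$ for a constant $K_p$. Odd moments vanish by symmetry, so (14) follows. Also,
$$2\epsilon|\omega|(\mathbb R)\le2K_p\max(\epsilon,c_1^pw)\le2K_pw,$$
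which gives (11). The total variation is at most $1/2$ if $c_1$ is small and $\epsilon\le1/(4K_p)$. For larger $\epsilon$, we have $t\le\delta\epsilon^{-1/p}\le C\Delta$, and (13) already suffices.

*Step 4: Case A.* Take $t'=c_1t$ and $\xi=2\epsilon\omega$. By (14), the left side of (12), with $t'$ in place of $t$, is at most
$$CM\epsilon^2(t/s)^{2p+4}=C\{t/B_{p+2}(M)\}^{2p+4}=C.$$
Lemma 4 gives $W\ge c\Psi$. Case B cannot occur when $q$ is even or infinite, so parts (i) and (ii) follow.

*Step 5: Case B.* Put $k=\lceil\log n\rceil$, $t'=c_1t/k^2$ and $\zeta=2\epsilon(\mathsf U_{t'}-\omega)$. By Markov's polynomial inequality, a polynomial of degree at most $k$ that is bounded by one on $[-s,s]$ has derivative bounded by $k^2/s$. Its $l$th coefficient is therefore at most $(k^2/s)^l/l!$ in absolute value. By (14), its integral against $\zeta$ is at most $Cc_1^P\epsilon(t/s)^P$ in absolute value.

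The Hahn–Banach and Riesz theorems, followed by symmetrization, give a symmetric signed measure $\omega'$ on $[-s,s]$ with the same moments as $\zeta$ up to order $k$ and
$$|\omega'|(\mathbb R)\le Cc_1^P\epsilon(t/s)^P=Cc_1^P(\delta/s)^q.$$
The equality uses $t=B^\sharp(M)$. For small $c_1$, this total variation is at most $1/2$. Furthermore,
$$\int z^2\,d|\omega'|\le C\epsilon t^2\le CM^{-2r},\qquad\int|z|^q\,d|\omega'|\le C\delta^q.$$
Thus $\xi=2\epsilon\omega+\omega'$ has mass $2\epsilon$, has total variation at most one, and satisfies (11). It matches $2\epsilon\mathsf U_{t'}$ up to order $k$, so the left side of (12) is at most $4M\sum_{l>k}1/l!\le C$. Lemma 4 gives $W\ge c\Psi/\log^2n$, which proves part (iii). ∎

## Appendix C. Proofs of the Corollaries

*Proof of Corollary 1.* If $\epsilon\le\epsilon_*$, apply Theorem 1. Otherwise $G>1$, and $\Psi$ is a fixed power of $n$. If $\Delta\ge L$, then every $\Gamma_P\ge L$, so $\Psi=L$. If $\Delta<L$, then every $T_p<L$ by (5). Also $\Gamma_P<L$ for $P=\bar q$, or for all large $P$ when $q=\infty$. Hence $\Psi<L$. ∎

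*Proof of Corollary 2.* By (10), the infimum defining $\Psi$ is attained. Since $\Psi_P\ge\delta\epsilon^{-1/P}>\delta$ for each $P$, Corollary 1 gives $\ell(a)<e(a,b)<b$. In particular, $e(a,b)\to\ell(a)$ as $b\downarrow\ell(a)$.

The strict inequality behind (10) persists under small changes of $b$. Locally, $e(a,\cdot)$ is therefore built by finitely many minima and maxima from the exponents of the $T_p$ and $\Gamma_P$, which are affine in $b$. None of these affine functions passes through $(\ell(a),\ell(a))$, because $T_p<L<\Gamma_P$ when $\delta=L$. Thus no single piece extends down to $b=\ell(a)$, and infinitely many pieces accumulate there. ∎
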